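\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\Dset}{\mathfrak D}\newcommand{\Des}{\mathcal D}
\newcommand{\Rch}{\mathcal R}\newcommand{\Ran}{\operatorname{Ran}}

\title{Equilibrium Twins without a Selection Rule:\\
A Complete Graphical Criterion for Transporting\\
Single-Target Counterfactuals under Unknown Adjustment Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
A digital twin can have every mechanism right and still predict the wrong counterfactual, because a feedback
system may have several equilibria. Existing transport results assume uniqueness or a shared selection rule. We
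instead let each variable relax toward its structural equation at an unknown constant speed. The mechanisms are
bounded, smooth, monotone in each parent, and known in a source and a target domain. For any finite design of hard
interventions that move each clamped variable, we give a necessary and sufficient graphical condition under which
the results always determine a unit's settled response to an intervention on one variable. The only obstruction is
a positive feedback loop that affects the outcome and is reached from the treatment by walks of both signs. Each
such loop must be tested at the queried dose, in the target or in a source that agrees with it along those walks.
Otherwise, changing one speed can alter the answer without altering any experimental result. The condition can be
checked in polynomial time and has a version without monotonicity. We also treat gradual interventions. Under
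nondegeneracy and stability conditions, a slow roll-out removes the dependence on speeds unless one such positive
loop reaches itself or another by walks of both signs. In that case there are systems for which no schedule
removes it.
\end{abstract}

\section{Introduction}
A twin of a feedback system answers an intervention question by solving its equations. When there are several
solutions, the equations do not say which one is reached. Suppose that a treatment raises a variable directly and
lowers it through a mediator, and that the variable belongs to a self-reinforcing loop. If the mediator is slow,
the variable overshoots and the loop can tip. If the mediator is fast, the loop stays where it was. The two systems
have the same structural equations.

\citet{DN} develop validation and transport for equilibrium twins under the assumption that one declared selection
rule is shared by the twin, the system, and both domains. They show by example that this assumption cannot simply
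be dropped, and they leave open a complete graphical characterization of transport under feedback. This paper
determines when a selection assumption is unnecessary and which experiments can replace it in the remaining cases.

Complete transport criteria are known for acyclic models \citep{BP,CLB}. The cyclic theory assumes unique solutions
or compatible solution maps \citep{FM,BFPM}. Its dynamical foundations treat stable equilibration \citep{MJS},
dependence on initial conditions \citep{BBM}, and the gap between existence and attraction \citep{DPS}. Applied
work selects counterfactual equilibria by simulating a chosen learning process \citep{LP} or by continuation
\citep{Ag}. Under strategic complementarity, monotone methods give conclusions that hold across adjustment
processes \citep{MR,Ech}. To our knowledge, no necessary and sufficient graphical criterion was available when the
equilibrium is selected by unknown dynamics.

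\paragraph{Main results.}
First, Theorem~\ref{thm:main} decides transport of a single-target, unit-level counterfactual for every signed
graph, discrepancy set, and pair of finite designs. It gives the answer explicitly whenever transport is possible.
Validation within one domain and unsigned graphs are covered by its corollaries.

Second, Theorem~\ref{thm:witness} shows that every failure of the criterion is realized by two systems with
identical mechanisms and all but one speed in common. The failure persists on an open set of mechanisms and units.

Third, Theorem~\ref{thm:ramp} gives a weaker graphical condition under which slow roll-out makes a nondegenerate
twin sufficient, provided its negative feedback components remain stable. When that condition fails, there are
systems whose outcome depends on the speeds under every schedule.

\paragraph{Scope.}
We take the mechanisms as known in order to isolate selection. They can be measured by clamping all parents of a
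node, which involves no choice of equilibrium. The graphical criteria are guarantees over all compatible
mechanisms, and a particular twin may do better (Proposition~\ref{prop:box}). Predictions are conditional on the
system settling. Sampling error is not considered.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:box} collects what the mechanisms determine on their
own. Section~\ref{sec:transport} states the transport criterion, and Section~\ref{sec:ramp} treats gradual
interventions. The longer proofs are in the appendices.

\section{Equilibrium twins with dynamic selection}\label{sec:model}
\subsection{Model and adjustment}
Let $G$ be a finite directed graph without self-loops, with a sign on each edge. The structural equations are
$V_i=f_i(V_{\mathrm{pa}(i)})+U_i$. Each $f_i$ is bounded and $C^2$. It is nondecreasing in parents with a positive
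edge and nonincreasing in parents with a negative edge. The signs are \emph{strict} if these partial derivatives
never vanish.

A unit is observed at an equilibrium $v$, which reveals its noise $u=v-f(v)$. A surgery clamps some variables at
time zero. The others start from their factual values and obey
\begin{equation}\label{eq:ode}
\dot V_i=\lambda_i\{f_i(V)+u_i-V_i\},\qquad \lambda_i>0.
\end{equation}
A \emph{model} is a pair $(f,\lambda)$. The surgery \emph{settles} if the trajectory converges. An equilibrium is
\emph{stable} if all eigenvalues of the Jacobian of \eqref{eq:ode} have negative real part. The set of equilibria
does not depend on $\lambda$.

\subsection{Queries and signed graphs}
Fix $v$, a treatment node $X$, a dose $x\ne v_X$, and an outcome node $Y\ne X$. The query is the settled value of
$V_Y$ after clamping $V_X=x$. Put $F_X\equiv x$ and $F_i=f_i+u_i$ for $i\ne X$.

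All graph terms refer to $G_X$, the graph without the edges into $X$. Walks are directed, and the sign of a walk is
the product of its edge signs. A node is its own ancestor and descendant. A \emph{component} is a strongly
connected component. \emph{Reversing} a coordinate means replacing $V_i$ by $-V_i$. This changes neither the sign
of a cycle nor whether two walks with the same endpoints agree in sign.

\begin{definition}[Contested switches and replays]
A \emph{switch} is a component containing a positive cycle. A component $S$ is \emph{relevant} if it lies on a walk
from $X$ to $Y$. A relevant switch is \emph{contested} if walks of both signs lead from $X$ to one of its nodes.
The \emph{zone} $Z(S)$ consists of the nodes other than $X$ that lie on walks from $X$ to $S$. A surgery
\emph{replays} $S$ if it clamps $V_X=x$ and clamps no other ancestor of $S$.
\end{definition}

\subsection{Domain changes and evidence}
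A source model $(f^\pi,\lambda^\pi)$ and a target model $(f^\tau,\lambda^\tau)$ share the signed graph. They have
the same $(f_i,\lambda_i)$ outside a given \emph{discrepancy set} $\Dset$, and are unrestricted inside it.

A \emph{design} is a finite set of surgeries, each of which may clamp any number of nodes. We assume that every
clamp value differs from the corresponding coordinate of $v$. This holds for almost every unit when the factual
coordinates have no atoms. Given designs $\Des^\pi$ and $\Des^\tau$, the \emph{evidence} consists of $f^\pi$,
$f^\tau$, and the settled state of each experiment, started from $v$ in its own domain.

\begin{definition}[Transportability]
A source--target pair is \emph{admissible} if its experiments and the target query settle. The query is
\emph{transportable} if any two admissible pairs with the same evidence give it the same target value.
\end{definition}

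\section{Reachable equilibria and partial identification}\label{sec:box}
The results of this section hold for a wider class of dynamics. In a \emph{lagged adjustment}, $f_i$ in
\eqref{eq:ode} is evaluated at a measurable perceived state $\widehat V^i(t)$. Each $\widehat V^i_j(t)$ lies in the
convex hull of the values of $V_j$ on $[t-T,t]$, for some finite $T$, with $V=v$ before time zero.

A \emph{box} is a product of compact intervals. Let $\Rch_0=\{v\}$, and let $\Rch_{k+1}$ be the smallest box
containing $v$ and $F(\Rch_k)$. These boxes increase. The closure $\Rch$ of their union satisfies
$F(\Rch)\subseteq\Rch$.

\begin{proposition}[Reachable equilibria]\label{prop:box}
Every settled state of a lagged adjustment is a fixed point of $F$ in $\Rch$. Conversely, every fixed point in
$\Rch$ that is stable at speeds $\lambda$ is the settled state of some lagged adjustment with those speeds.
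\end{proposition}
\begin{proof}
Let $m(t)$ be the largest sup-norm distance of $V$ from $\Rch$ up to time $t$. Each free $V_i(t)$ is an average of
$v_i$ and earlier values of $F_i(\widehat V^i)$, the latter with density at most $\lambda_i$. Since $F$ is
Lipschitz on bounded sets, $m(t)\le L\int_0^tm$ for some $L$. Hence $m=0$. If $V\to e$, then $\widehat V^i\to e$,
so $e=F(e)$.

Conversely, a node that perceives one state for long enough approaches its response to that state. By induction on
$k$, the box spanned by past values can therefore be brought arbitrarily close to $\Rch_k$ in finite time. Given
the fixed point $e$, let every node then perceive a state close to $e$. This brings $V$ into the basin of $e$.
Remove the lags from then on, and take $T$ larger than the elapsed time.
\end{proof}

\begin{lemma}[Two computations that need no speeds]\label{lem:free}
Suppose the query settles at $e$, with or without lags.
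\begin{enumerate}
\item[(i)] If all walks from $X$ to $i$ have the same sign, or there are none, then $e_i=\lim_kF^k(v)_i$.
\item[(ii)] Given its outside parents, a component with no positive cycle has at most one equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On non-descendants of $X$, every $\Rch_k$ reduces to $v$. Each remaining ancestor of $i$ is reached by walks of
a single sign. Reverse coordinates so that $x>v_X$ and all edges among these ancestors are positive. On this set
$F$ is monotone and $F(v)\ge v$. Thus $F^k(v)$ increases to a limit $\bar e$, and $\Rch$ projects onto
$[v,\bar e]$. A fixed point above $v$ lies above every $F^k(v)$, so $e=\bar e$ there.

(ii) Let $e,e'$ be two equilibria. By monotonicity, each node $i$ with $e_i\ne e_i'$ has a parent $j$ in the
component for which $(e_i-e_i')(e_j-e_j')$ is nonzero and has the sign of the edge. Following such parents
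produces a positive cycle.
\end{proof}

\paragraph{Interpretation.}
These facts adapt familiar arguments. Part (i) is the monotone iteration of \citet{MR} and \citet{Ech}, and part
(ii) is Thomas's rule \citep{So}. Proposition~\ref{prop:box} is a continuous counterpart of ternary simulation for
circuits \citep{Ei,BS} and of the most permissive semantics for Boolean networks \citep{PKCH}. The next section
shows that Lemma~\ref{lem:free} and direct repetition of the intervention exhaust what the graph can guarantee.

\section{Validation and transport across domains}\label{sec:transport}
\begin{theorem}[Complete transport criterion]\label{thm:main}
In the setting of Section~\ref{sec:model}, the query is transportable if and only if every contested switch $S$
satisfies at least one of the following conditions:
\begin{enumerate}
\item[(a)] some target experiment replays $S$;
\item[(b)] some source experiment replays $S$, and $Z(S)\cap\Dset=\varnothing$.
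\end{enumerate}
The target value is then obtained by visiting the components ancestral to $Y$ in topological order. Copy each
contested switch from its replay. Use Lemma~\ref{lem:free}(i) where it applies. Solve the target equations, which
have a unique solution, in every other component.
\end{theorem}

Necessity follows from a stronger statement.

\begin{theorem}[One speed can decide the outcome]\label{thm:witness}
Let $S$ be a contested switch, let $z\in Z(S)$, and let $\Des$ be a design. There are smooth mechanisms $f$ with
strict signs, and speeds $\lambda,\lambda'$ that differ only at $z$, with the following properties.
\begin{enumerate}
\item[(i)] In both models $v$ is stable, and the query and all experiments settle at stable states.
\item[(ii)] Every experiment that does not replay $S$ has the same settled state in both models.
\item[(iii)] The two query values differ.
\end{enumerate}
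These properties persist under small changes of $v$ and small $C^1$ changes of $f$. If $Y$ has no children in $G$,
the gap in (iii) can be made arbitrarily close to the whole range of $f_Y$.
\end{theorem}
\noindent\emph{Proof.} See Appendices~\ref{app:linear} and~\ref{app:witness}.\hfill$\square$

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the query and in any replay of $S$, the ancestors of $S$ that do not descend from $X$ remain at $v$. Under (a)
or (b), the nodes of $Z(S)$ obey the same equations from the same initial state in the query and in the replay. So
the replay gives the settled state of $S$. Any other component ancestral to $Y$ falls under one of the two parts of
Lemma~\ref{lem:free}. This proves sufficiency.

Now suppose that $S$ satisfies neither condition, and put $\Des=\Des^\pi\cup\Des^\tau$. If $Z(S)$ meets $\Dset$,
apply Theorem~\ref{thm:witness} with $z$ in the intersection. Use the two models as targets, with the common source
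$(f,\lambda)$. Otherwise no experiment in $\Des$ replays $S$. Choose any $z\in Z(S)$ and let each model be its own
source. In both cases two admissible pairs have equal evidence and different answers.
\end{proof}

\paragraph{Interpretation.}
The two systems have the same equations and additive noises, so the failure does not come from abduction. It also
affects a whole neighborhood of units. In a population supported there, the systems agree unit by unit in every
experiment that is not a replay, including experiments at doses on either side of $x$. They disagree on the query
for every unit.

\begin{corollary}[Validation and required measurements]\label{cor:val}
\leavevmode
\begin{enumerate}
\item[(i)] Within one domain, the mechanisms and a design always determine the query if and only if the design
replays every contested switch. If no switch is contested, the mechanisms determine it under every lagged
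adjustment that settles.
\item[(ii)] Suppose the source speeds are known and no target experiment replays a contested switch. Measuring the
target speeds on a set $K$ always determines the query if and only if $K$ contains $\Dset\cap Z(S)$ for every
contested switch $S$.
\item[(iii)] The criterion of Theorem~\ref{thm:main} is decidable in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\Des^\pi=\varnothing$ and use Lemma~\ref{lem:free}. In (ii), the stated measurements allow
\eqref{eq:ode} to be integrated on each contested zone. If a node $z$ is omitted, Theorem~\ref{thm:witness} gives
two targets with a common source. For (iii), walk signs are found by a search over pairs of a node and a sign.
Subdividing each positive edge turns the positive cycles into the even directed cycles, whose existence can be
decided in polynomial time \citep{RST}.
\end{proof}

\begin{corollary}[Unsigned graphs]\label{cor:unsigned}
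If the mechanisms are not assumed monotone, Theorem~\ref{thm:main} holds when every relevant component with at
least two nodes is treated as contested. Non-descendants of $X$ keep their factual values, and the remaining
ancestors of $Y$ are evaluated directly.
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:witness}.\hfill$\square$

\section{Gradual interventions}\label{sec:ramp}
Tipping caused by the rate of a change \citep{AWVC} suggests applying the treatment slowly. A \emph{schedule} is a
piecewise continuous function $V_X(t)$ that eventually equals $x$. The \emph{ramp} of rate $\varepsilon$ is
$V_X=v_X+s(x-v_X)$ with $s=\min(\varepsilon t,1)$. Even under a slow ramp, a switch that tips moves quickly and
acts as a sudden intervention on its descendants.

\begin{definition}[Cascade race]
A \emph{cascade race} is a pair of relevant switches $S',S$, possibly equal, with walks of both signs from a node
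of $S'$ to a node of $S$.
\end{definition}

Suppose there is no cascade race and the signs are strict. Let $A$ be the union of the zones of the relevant
switches. For a switch $S\subseteq A$, let $D(S)$ be its set of descendants in $A$. All walks from a fixed node of
$S$ to a given node of $D(S)$ have one sign. Hence there are two opposite orientations of the coordinates that make
every edge inside $D(S)$ positive. The \emph{gain} of $S$ is the spectral radius of $\partial_SF_S$.

The twin's \emph{continuation path} starts at $v_A$ and follows its equilibrium branch in $s$ while all gains are
below one. The implicit function theorem applies, because a component $C$ without a positive cycle has
$\det(I-\partial_CF_C)\ge1$ by the cycle expansion of the determinant. Suppose the branch reaches a state $e^-$ at
which exactly one switch $S$ has gain one. With right and left Perron vectors $r,\ell>0$, put
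\[
a=\ell^\top\partial_S^2F_S(r,r),\qquad a'=\ell^\top F_S'.
\]
Here $F_S'$ is the derivative in $s$ with $V_S$ held fixed and the upstream variables following their branch. The
state is a \emph{simple fold} if $aa'>0$, and we then choose the orientation with $a,a'>0$. The path jumps to the
state $e^+$ that agrees with $e^-$ outside $D(S)$ and is the least equilibrium above $e^-$ that differs from it on
$S$. Appendix~\ref{app:ramp} shows that $e^+$ exists. The path is \emph{regular} if it reaches $s=1$ after finitely
many simple folds in $0<s<1$, and all gains are below one at its other points. This construction does not involve
the speeds.

\begin{theorem}[When slow roll-out removes the speeds]\label{thm:ramp}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose there is no cascade race, the signs are strict, and the continuation path is regular. Suppose
also that the components of $A$ without a positive cycle are stable along the path at the true speeds. Under every
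sufficiently slow ramp, $V_A$ converges to the endpoint of the path. If the whole system settles, $V_Y$ is
therefore determined by $f$, $v$, and $x$.
\item[(b)] Suppose there is a cascade race. There are smooth mechanisms with strict signs and two speed vectors,
with $v$ stable under both, such that under every schedule the two models settle at different values of $V_Y$. This
persists under small $C^1$ changes of the mechanisms.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:ramp}.\hfill$\square$

\paragraph{Interpretation.}
Consider strategic substitutes on a connected undirected network, so that every link is a pair of negative edges.
Let $S$ be the connected part containing $Y$ after $X$ is removed, and assume $|S|\ge2$. Then $S$ is a switch. It
is contested exactly when $S\cup\{X\}$ contains an odd cycle, and there is a cascade race exactly when $S$ does.
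With three mutual competitors, the result of abruptly fixing one action can depend on the speeds, but a slow
roll-out along a regular path removes the dependence. With four, it can persist under every schedule.

\section{Discussion and limitations}
\paragraph{Relation to existing theory.}
The finite-design impossibility theorem of \citet{DN} alters the cross-world coupling of the noise. Their selection
example compares two stipulated rules. Theorem~\ref{thm:witness} keeps the equations fixed, generates the selection
from ordinary dynamics, and applies to every graph and design that fail the criterion. It is known that opposing
paths can generate pulses \citep{MA} and that agreement of walk signs forces monotone responses \citep{AS}. The
completeness proof needs three further steps. Any prescribed speed in the zone must be able to change the pulse,
any positive cycle must be able to record it, and the effect must be hidden from a given design.

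\paragraph{Open problems.}
Completeness is proved for one treatment node and one source. Joint treatments and several partially observed
sources remain open, as does the case in which the mechanisms are only partly identified. Persistent process noise
can move a system between basins and calls for a different notion of selection. The results also do not settle the
completeness of the separation rule of \citet{DN} under a fixed selection rule.

\section{Conclusion}
Correct mechanisms guarantee the settled response to a single-target intervention precisely when no switch is
contested. Each contested switch requires a replay or knowledge of the speeds in its zone. Under the regularity
conditions of Theorem~\ref{thm:ramp}, gradual roll-out avoids both requirements unless there is a cascade race.

\appendix
\section{Technical arguments for linear transients}\label{app:linear}
All norms are sup norms, and $\Lambda=\operatorname{diag}(\lambda)$. We repeatedly use the following fact, which is
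proved by examining a coordinate where the difference of two solutions is largest.
\begin{itemize}
\item[(C)] Let $\Phi$ have Lipschitz constant $L<1$, and let $\dot w=\Lambda\{\Phi(w)-w+r(t)\}$ with
$\|r\|\le\epsilon$. The distance of $w$ from an unperturbed solution never exceeds the larger of its initial value
and $\epsilon/(1-L)$. Its distance from the fixed point of $\Phi$ has upper limit at most $\epsilon/(1-L)$.
\end{itemize}

Consider a signed graph with a parentless root $o$ and a node $c\ne o$, in which every node lies on a walk from $o$
to $c$. \emph{Weights} are nonzero numbers with the signs of the edges. They form a vector $b$ on the edges from
$o$ and a matrix $B$ on the other edges, with $\|B\|<1/8$. Put
\begin{equation}\label{eq:lin}
\dot w=\Lambda(Bw+b-w),\qquad w(0)=0,\qquad y=w_c.
\end{equation}
The limit $y_\infty$ does not depend on the speeds. Let $\Ran(\lambda)$ be the closure of the range of $y$. This
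compact interval varies continuously with the weights. We say that $y$ \emph{overshoots} if
$\Ran(\lambda)\ne\operatorname{conv}\{0,y_\infty\}$. For a node $z\ne o$, a superscript $0$ refers to the system in
which $w_z$ is frozen at zero.

\begin{lemma}[One slow node]\label{lem:slow}
As $\lambda_z\to0$ with everything else fixed, $\Ran(\lambda)\to\operatorname{conv}(\Ran^0\cup\{y_\infty\})$.
\end{lemma}
\begin{proof}
Let a subscript $-$ denote deletion of $z$. Put $P=(I-B_-)^{-1}$, and let $\beta$ be the column of weights leaving
$z$. The vector $r=w_--w_-^0-P\beta w_z$ satisfies
\[
\dot r=\Lambda_-(B_--I)r-P\beta\dot w_z,\qquad r(0)=0.
\]
Since $w$ is bounded independently of the speeds, $\dot w_z$ and $r$ are $O(\lambda_z)$ uniformly in time. Hence
\[
\dot w_z=\lambda_z\{p-\alpha w_z+O(e^{-\gamma t})+O(\lambda_z)\},\qquad
p=b_z+B_{z\cdot}Pb_-,\quad \alpha=1-B_{z\cdot}P\beta>0,
\]
for some $\gamma>0$. Integration gives, uniformly in $t$,
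\[
y(t)=y^0(t)+(y_\infty-y^0_\infty)(1-e^{-\alpha\lambda_zt})+O(\lambda_z).
\]
This includes $z=c$, where $y^0=0$. In the limit, $y^0$ converges before the second term moves, and the second term
is monotone.
\end{proof}

\begin{lemma}[Overshoot]\label{lem:over}
If walks of both signs lead from $o$ to $c$, then $y$ overshoots for some weights and speeds. If there is a negative
cycle, $y-y_\infty$ can be made to take both signs, with $b$ arbitrarily close to any vector of the required signs.
\end{lemma}
\begin{proof}
Suppose $N$ is a negative cycle of length $n$. Give its edges magnitude $1/16$, its nodes speed one, and the other
nodes speed two. When the other entries of $B$ vanish, the rightmost eigenvalues of $\Lambda(B-I)$ are the simple
nonreal pair $-1+e^{\pm i\pi/n}/16$. When those entries are small, the pair continues to $\mu,\bar\mu$, with right
and left eigenvectors $r,\ell$ analytic in the weights.

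The entry $r_c$ is not identically zero: keep only $N$ and a shortest path from $N$ to $c$. Likewise
$\ell^\top\Lambda b$ is not identically zero: keep only $N$ and a shortest path from $o$ to $N$. Thus both are
nonzero on a dense set of these weights. Since $\ell^\top w_\infty=-\ell^\top\Lambda b/\mu$, on that set
\[
y(t)-y_\infty=\operatorname{Re}(ke^{\mu t})+o(e^{t\operatorname{Re}\mu}),\qquad k\ne0.
\]
So $y-y_\infty$ takes both signs, and $y$ overshoots.

If there is no negative cycle, every walk reduces to a path of the same sign. Let $Q$ be a shortest path from $o$
to $c$, and let $Q'$ be a path of the opposite sign. Give $Q'$ magnitude $1/16$ and the other edges small weights,
so that $y_\infty$ has the sign of $Q'$. Freeze all nodes off $Q$. Because $Q$ has no forward chord, Cramer's rule
shows that the frozen limit at $c$ is the product of the weights on $Q$ divided by a positive determinant. Thus the
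frozen response has the sign of $Q$ at some finite time. The same holds when the frozen nodes have small positive
speeds, and then $y$ overshoots.
\end{proof}

\begin{lemma}[Every speed can matter]\label{lem:one}
If walks of both signs lead from $o$ to $c$, then for each $z\ne o$ there are weights, and speeds
$\lambda,\lambda'$ differing only at $z$, with $\Ran(\lambda)\ne\Ran(\lambda')$.
\end{lemma}
\begin{proof}
Suppose first that $y^0$ overshoots for no weights and speeds. Take weights and speeds for which $y$ overshoots.
Lemma~\ref{lem:slow}, applied to $c$, gives a second speed vector with a different range. As the speed of $z$ tends
to zero, both ranges tend to $\operatorname{conv}\{0,y^0_\infty,y_\infty\}$. At least one of them must therefore
depend on that speed.

Now suppose $y^0$ overshoots, so that $z\ne c$. After reversing $w_c$ if necessary,
$\max y^0>\max(0,y^0_\infty)$. Use the notation of Lemma~\ref{lem:slow}. The numbers $p$ and $q=(P\beta)_c$ are
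nonzero rational functions of the weights, because there are paths from $o$ to $z$ and from $z$ to $c$. Perturb the
weights so that $pq\ne0$ and the overshoot remains. Replace $\beta$ by $\epsilon\beta$. For fixed speeds, uniformly
in $t$,
\[
y(t)=y^0(t)+\epsilon h(t,\lambda_z)+O(\epsilon^2),\qquad
h(t,\lambda_z)=\lambda_z\int_0^te^{-\lambda_zs}g(t-s)\,ds,
\]
where
\[
g(t)=\int_0^t\bigl[e^{\Lambda_-(B_--I)(t-s)}\Lambda_-\beta\bigr]_c\,\{b_z+B_{z\cdot}w_-^0(s)\}\,ds.
\]
The function $g$ is analytic and tends to $pq\ne0$, so it vanishes on no interval. By uniqueness of Laplace
transforms, $h(t,\cdot)$ is a nonzero analytic function for each $t>0$.

The maximizers of the analytic function $y^0$ form a finite set $T\subset(0,\infty)$. Put
$H(\lambda_z)=\max_{t\in T}h(t,\lambda_z)$, and choose $\lambda_z$ so that none of these terms vanishes. Then
$H(\lambda_z)\ne0$. Since $H(\lambda_z')\to0$ as $\lambda_z'\to0$, we can choose $\lambda'_z$ with
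$H(\lambda_z')\ne H(\lambda_z)$. Finally $\sup y=\max y^0+\epsilon H+o(\epsilon)$, so the two ranges differ for
small $\epsilon>0$.
\end{proof}

\section{Technical arguments for the finite-design obstruction}\label{app:witness}
\paragraph{Theorem~\ref{thm:witness}.}
We attach a latch to the linear transient and shrink the construction to a small scale. Every experiment other than
a replay will either leave the latch at rest or overwhelm it.

\emph{Step 1: the linear part.}
Translate so that $v=0$, and reverse $V_X$ if necessary so that $x>0$. Take a positive cycle $C$ in $S$, and write
$c^+$ for the successor of $c$ on $C$. If possible, choose $c$ so that $c$ and $c^+$ do not form a negative
two-cycle. Otherwise $C$ has at least three nodes; choose any $c$ and delete the edge $c^+\to c$. This deletion
preserves all ancestor relations and leaves a negative cycle in $S$. In either case, walks of both signs lead from
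$X$ to $c$.

Apply Lemma~\ref{lem:one} to $Z(S)$ with root $X$. Give the remaining edges of $G_X$ small weights and the
remaining nodes speed one. This does not change $y$.

For an experiment $E\in\Des$, let $W_E$ contain its clamped nodes other than $X$, together with $X$ if it is
clamped above $x$. Let $D_E$ be the set of descendants of $W_E$. Let $m^E$ be the equilibrium of the linear system
with the nodes other than $X$ clamped as in $E$, and with forcing $b$ if $X\in W_E$ and zero otherwise. For
$i\in D_E\setminus\{X\}$, the entry $m_i^E$ is a nonzero rational function of the weights. To see this, keep only a
shortest path from $W_E$ to $i$ and recall that clamp values are nonzero. Perturb the weights so that these finitely
many entries are nonzero and the two ranges still differ.

After reversing $w_c$ and exchanging $\lambda,\lambda'$ if necessary, choose $\theta$ with
\begin{equation}\label{eq:theta}
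0\le\sup y_\lambda<\theta<\sup y_{\lambda'}.
\end{equation}
Take $\theta$ to be a regular value of $y_{\lambda'}$. Then $y_{\lambda'}$ first reaches it at a time $t_0$ with
velocity $\nu>0$. Reverse other coordinates so that all edges of $C$, and of a shortest path from $C$ to $Y$, are
positive. By the choice of $c$, we now have $B_{cc^+}\ge0$. Let $\Gamma$ be the node set of this cycle and path.
Each $i\in\Gamma$ has one predecessor $i^-$ along them.

\emph{Step 2: the mechanisms.}
Put $R=2\|b\|$, so that linear trajectories have norm at most $4R/7$. Set $\theta_c=\theta$ and $\theta_j=R$ for
$j\ne c$. Set $M_{c^+}=M\ge4R$, $M_i=4R$ on the rest of $\Gamma$, and $M_i=0$ off $\Gamma$. For $i\ne X$ define
\begin{equation}\label{eq:gate}
g_i=\sum_{j\ne X}B_{ij}\sigma(w_j)+b_i\xi(V_X)+M_i\,\phi\Bigl(\frac{w_{i^-}-\theta_{i^-}}{\eta}\Bigr),
\qquad V_i=\delta w_i,\quad f_i=\delta g_i,
\end{equation}
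and put $f_X=0$. The constants $\eta\le R$, $M$, and $\delta<1$ will be chosen in that order. The three functions
are smooth and nondecreasing:
\begin{itemize}
\item $\phi$ is zero on $(-\infty,0]$ and one on $[1,\infty)$;
\item $\sigma$ is $1$-Lipschitz, equals the identity on $[-R,R]$, satisfies $|\sigma|\le2R$ on $[-M-2R,M+2R]$, and
differs from the identity by a bounded function;
\item $\xi$ is zero on $(-\infty,x_-]$, one at $x$, and $1/\delta$ on $[x_+,\infty)$, where $0<x_-<x<x_+$ and no
design dose other than $x$ lies in $[x_-,x_+]$.
\end{itemize}
Call the last term in $g_i$ the \emph{gate} into $i$. It is \emph{closed} when $\phi=0$ and \emph{open} when
$\phi=1$. It is open whenever $w_{i^-}\ge2R$. If all gates are eventually constant, (C) gives convergence to a
state that depends on their values and not on the speeds. That state is stable if the gates are constant near it.
In particular, $v=0$ is stable.

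\emph{Step 3: the query.}
Here $\xi=1$. Under $\lambda$, the linear trajectory keeps all gates closed with a margin. It therefore solves the
nonlinear system and converges to a stable state with $|w_Y|<R$.

Under $\lambda'$, the trajectory is linear until $t_0$. It remains in the box $-R\le w_i\le M_i+R$, since the
first two terms of \eqref{eq:gate} have total magnitude at most $3R/4$ there. All nodes except $c^+$ have
velocities bounded independently of $M$ and $\eta$. Also
$w_{c^+}(t)\ge w_{c^+}(t_0)-2R\lambda'_{c^+}(t-t_0)$. Since $B_{cc^+}\ge0$ and the gate into $c$ is nonnegative,
there is $t_1>0$, independent of $M$ and $\eta$, such that $\dot w_c\ge\nu/2$ on $[t_0,t_0+t_1]$.

Choose $\eta=\min(R,\nu t_1/4)$. The gate into $c^+$ is open during the second half of that interval, so
\[
w_{c^+}(t_0+t_1)\ge-R+M\bigl(1-e^{-\lambda'_{c^+}t_1/2}\bigr).
\]
Since $\dot w_{c^+}\ge-\lambda'_{c^+}(R+w_{c^+})$, this coordinate stays above $2R$ for a time that tends to
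infinity with $M$. A node whose gate is open has $g_i\ge3R$. It passes $2R$ within a time independent of $M$, and
stays above $2R$ while its gate is open. For large $M$, all nodes of $C$ are therefore above $2R$ at the same time.
They then keep one another's gates open forever, and the rest of $\Gamma$ follows. The system converges to a stable
state with $w_i\ge3R$ on $\Gamma$, and in particular at $Y$.

\emph{Step 4: the experiments.}
Fix $E\in\Des$. In the variables $V$, the dynamics differ from the linear system defining $m^E$ by an input of size
$O(\delta)$. By (C), $V_i$ is eventually within $O(\delta)$ of $m_i^E$ for each $i\ne X$. Choose $\delta$ small
enough for the whole design. Then every gate with $i^-\in D_E$ is eventually open or closed with a margin,
according to the sign of $m^E_{i^-}$.

The nodes outside $D_E$ form an ancestral set. If $E$ clamps $V_X=x$, they follow the query trajectory, and the
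gates they control are eventually constant by Step 3. Otherwise those other than $X$ stay at zero, and the gates
they control stay closed. Thus $E$ settles at a stable state in both models.

If $E$ is not a replay, then either it does not clamp $V_X=x$, or $W_E$ contains an ancestor of $S$ and so
$\Gamma\subseteq D_E$. In both cases the final gate values are the same under $\lambda$ and $\lambda'$. The settled
states coincide.

\emph{Step 5: boundedness and strict signs.}
Truncate $\sigma$ well outside the range of these finitely many trajectories. Convergence to a stable equilibrium
persists under small changes of the initial state and small $C^1$ changes of the vector field. The perturbed limit
is the locally unique solution of equations that do not contain the speeds. Hence (i)--(iii) are open conditions.
Adding a small multiple of $\tanh V_j$, with the appropriate sign, along every edge $j\to i$ of the original graph
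makes all signs strict. If $Y$ has no children, first replace $f_Y$ by $\phi(g_Y/R-1)$. No other node is affected,
and the two answers become zero and one.\hfill$\square$

\paragraph{Corollary~\ref{cor:unsigned}.}
The replay argument does not use signs. Non-descendants of $X$ do not move, and all other uncontested components
ancestral to $Y$ are single nodes. This gives sufficiency. For necessity, take any cycle $C$ in $S$ and assign
signs that make it negative, so that Lemma~\ref{lem:one} applies. Delete no edge, and orient $w_{c^+}$ so that
$B_{cc^+}\ge0$. The gates need not agree with the assigned signs. Steps 2--4 and the truncation are otherwise
unchanged.\hfill$\square$

\section{Technical arguments for gradual interventions}\label{app:ramp}
\paragraph{Theorem~\ref{thm:ramp}(a).}
We use two standard results. First, a slowly driven system that starts sufficiently close to a compact smooth
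branch of stable equilibria tracks it, up to $O(\varepsilon)$ and an exponentially decaying transient
\citep[Section~9.6]{Kh}. Second, a system with positive edges obeys the comparison principle
\citep[Chapter~3]{Sm}. In particular, a bounded trajectory started at a point with $F(w)\ge w$ increases to the
least equilibrium above that point. Call $w$ a \emph{lower barrier} if $F(w)>w$ in every coordinate, and an
\emph{upper barrier} if $F(w)<w$.

A nonnegative Jacobian block with spectral radius below one is stable at all speeds. So the system tracks the
continuation path between folds, and it remains to treat one fold at $s=s_*$. Put $D=D(S)$ and $D'=D\setminus S$.
The subsystem $A\setminus D$ is stable at the fold and tracks its branch across $s_*$. Regard it and $V_X$ as
inputs to $D$.

The range of $\partial_SF_S-I$ is $\ell^\perp$. Since $a,a'>0$, there are vectors $q,q'$ and numbers
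$\alpha,\alpha'>0$ with
\[
(\partial_SF_S-I)q+\tfrac12\partial_S^2F_S(r,r)=\alpha\mathbf 1,\qquad
(\partial_SF_S-I)q'+F_S'=\alpha'\mathbf 1.
\]
At $s_*+\delta$, the point $\zeta(t,\delta)=e_S^-+tr+t^2q+\delta q'$ then satisfies
\begin{equation}\label{eq:fold}
F_S(\zeta)-\zeta=(\alpha t^2+\alpha'\delta)\mathbf 1+o(t^2+|\delta|).
\end{equation}
The nonnegative matrix $\partial_{D'}F_{D'}$ has spectral radius below one, so
\[
k=(I-\partial_{D'}F_{D'})^{-1}(\partial_SF_{D'}r+\mathbf 1)>0.
\]
For a small $t_0>0$, the point $w(t)=(\zeta(t,0),\,e^-_{D'}-|t|k)$ is a lower barrier at $s_*$ whenever
$0<|t|\le t_0$.

Let $e^+$ be the limit of the flow at $s_*$ from $w(t_0)$. An equilibrium that lies above a lower barrier lies
strictly above it. By connectedness, an equilibrium above one $w(t)$ with $t\in(0,t_0]$ lies above all of them.
Hence $e^+\ge e^-$, and the two differ on $S$. Any equilibrium above $e^-$ that differs from it on $S$ is strictly
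larger throughout $S$, by strict signs and strong connectivity. It lies above $w(t)$ for small $t>0$, and so above
$e^+$. Thus $e^+$ is the landing state of Section~\ref{sec:ramp}.

By regularity, $h=e^++\kappa\{I-\partial_DF_D(e^+)\}^{-1}\mathbf 1$ is an upper barrier attracted to $e^+$ for
small $\kappa>0$. The flow at $s_*$ therefore carries the box $[w(t_0),h]$ well inside the tracking neighborhood of
$e^+$ in some fixed time $T$.

The box $[w(-t_0/2),h]$ contains $e_D^-$ in its interior and is invariant under all inputs close to those at the
fold. Choose $\delta>0$ small, and then $\varepsilon$ small. The trajectory lies in this box while
$s_*-\delta\le s\le s_*+2\delta$. By \eqref{eq:fold} and the choice of $k$, the points
\[
\tilde w(t)=(\zeta(t,\delta),\,e^-_{D'}-t_0k),\qquad -t_0\le t\le t_0,
\]
are lower barriers at $s_*+\delta$, and $\tilde w(-t_0)\le w(-t_0/2)$. Traversing this curve slowly gives a
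subsolution of the differential equation. The traversal time does not depend on $\varepsilon$, so the inputs change
by $o(1)$ during it. By comparison, $V_D$ ends above $\tilde w(t_0)=w(t_0)+O(\delta)$. After a further time $T$,
continuous dependence places it in the tracking neighborhood of $e^+$, and tracking resumes.

After the last fold, $V_A$ converges to the stable endpoint. The other ancestors of $Y$ either do not descend from
$X$ or lie in components without a positive cycle. Lemma~\ref{lem:free}(ii) completes the proof.\hfill$\square$

\paragraph{Theorem~\ref{thm:ramp}(b).}
We make a cycle of $S'$ convert any schedule into a step. Normalize $v=0$ and $x>0$. Take a positive cycle $C_1$ in
$S'$ and a shortest path $Q$ from $X$ to $C_1$, of length $n$. Orient the coordinates of $C_1$ so that its edges
and the path $Q$ are positive. Add an auxiliary root $o$ with a positive edge to each node of $C_1$.

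If $S'$ contains a negative cycle, replace $S$ by $S'$, put $C=C_1$, and choose $c$ as in Step 1 above.
Lemma~\ref{lem:over} gives weights with $b_i\ge0.9\|b\|$ on $C_1$, and speeds for which $y$ exceeds $y_\infty>0$.
Slowing $c$ and applying Lemma~\ref{lem:slow} gives \eqref{eq:theta} without reversing $w_c$.

If $S'$ has no negative cycle, then $S\ne S'$. Choose $C$ and $c$ in $S$ as in Step 1. Every walk between nodes of
$C_1$ is positive. Cutting walks at their last visit to $C_1$ therefore gives walks of both signs from $o$ to $c$
that use no edge of $G$ into $C_1$. Set the rows of $B$ indexed by $C_1$ to zero. Apply Lemmas~\ref{lem:over}
and~\ref{lem:slow} to the nodes on the remaining walks from $o$ to $c$. This again gives \eqref{eq:theta}, possibly
after reversing $w_c$. Give any unused node of $C_1$ a positive $b_i$. In both cases, set all unused entries of $B$
to zero.

Build the gates of Steps 2 and 3, with $\delta=1$ and constant forcing $b$, and truncate $\sigma$. Call this the
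\emph{reference system}. For a small $\kappa>0$ and $K=4\cdot8^n$, modify it in three ways.
\begin{itemize}
\item Replace the forcing $b_i$ at $i\in C_1$ by the \emph{trigger} $b_i\phi(w_j/\kappa-1)$, where $j$ precedes $i$
on $C_1$. This removes the auxiliary root.
\item Change $\sigma$ by $O(\kappa)$ so that it vanishes on $[-2K\kappa,2K\kappa]$ and remains smooth,
nondecreasing, and $1$-Lipschitz.
\item Along $Q$, add the term $\pm K\kappa\phi(V_X/x)$ on the first edge and $\pm\psi(w_j)/8$ on each later edge
$j\to i$, using the edge signs. Here $\psi$ is smooth, nondecreasing, $1$-Lipschitz, bounded by $2K\kappa$, and
equal to the identity on $[-K\kappa,K\kappa]$.
\end{itemize}
These mechanisms respect the signed graph, and $v=0$ is stable.

Fix any schedule. Until some node of $C_1$ reaches $3\kappa$, all coordinates have magnitude at most $K\kappa$, so
the $\sigma$ terms and the gates vanish. Such a time must occur. Otherwise the input arriving along $Q$ would
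converge to $32\kappa$, while the triggers are nonnegative.

During the next interval of length $O(\kappa)$, all coordinates remain $O(\kappa)$. A node of $C_1$ can therefore
fall by only $O(\kappa^2)$, and once it has reached $3\kappa$ it keeps the next trigger open. A node $i$ with an
open trigger rises at a rate of at least $b_i/2$ times its speed, and reaches $3\kappa$ in time $O(\kappa)$. So all
triggers open within time $O(\kappa)$.

They remain open forever. In the first case, the $\sigma$ terms at a node of $C_1$ total at most $\|b\|/2$ in
magnitude, whereas $b_i\ge0.9\|b\|$. In the second case there are no such terms. The gates are nonnegative, and all
other contributions are $O(\kappa)$.

From then on, the dynamics are those of the reference system with an initial state and an added input of size
$O(\kappa)$, uniformly over schedules. Under $\lambda$, (C) keeps all gates closed. Under $\lambda'$, continuous
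dependence over a fixed time brings all of $\Gamma$ above $2R$, after which the gates stay open. Once the schedule
is constant, the remaining terms have Lipschitz constant at most $1/4$. Both models therefore settle, one with
$|V_Y|<R$ and the other with $V_Y\ge2R$. Each estimate has a margin independent of the schedule. The argument thus
survives a $C^1$ perturbation that is small relative to $\kappa$, including one that makes the signs
strict.\hfill$\square$

\end{document}
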